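# WHEN DOES A SINGULAR PRECONDITIONER REGULARIZE A SEVERELY ILL-POSED PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A singular right preconditioner confines the GMRES approximations to its range, and its rank is meant to act as a regularization parameter. We examine this for elliptic Cauchy problems in a cylinder and for backward heat equations, with a periodic cross-section and a smooth selfadjoint lateral operator that does not depend on depth or time. If the preconditioner is a spectrally truncated solver for another such problem, then the least squares solutions on its range can converge for all exact solutions only if the two principal symbols Poisson commute. In particular, in the absence of lower order terms, a truncated constant coefficient solver regularizes if and only if the lateral coefficients are constant. Otherwise there is a smooth solution whose least squares approximations, computed from exact data, grow faster than every power of the rank. The same worst case growth occurs for every algorithm that stays in the range and reaches the minimal residual up to a polynomial factor. For any sequence of quasi-uniform finite element spaces we prove such growth, along a subsequence, for an open dense set of scalar coefficients.

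## 1. Introduction

Consider a linear ill-posed equation

$$Ax=b. \tag{1.1}$$

Eldén and Simoncini [5] proposed to solve (1.1) by GMRES with a right preconditioner $M^\dagger$ of low rank, obtained by cutting off the high frequencies in a fast solver for a nearby problem. Their main application is the Cauchy problem with variable coefficients, preconditioned by one with constant coefficients. All approximations lie in the range $X$ of $M^\dagger$, and the iteration aims at the least squares solution on $X$. For exact data this solution is $\Pi x$, where $\Pi$ is an oblique projector onto $X$. It is argued in [5, Section 5] that the regularization comes mainly from the preconditioner. The error bound there contains the term $\|x-\Pi x\|$, which is not estimated. It thus remains to be decided how near the nearby problem must be.

The same projector governs regularization by discretization. Natterer [10] gave a sufficient condition for convergence, which holds for standard spaces when $A$ smooths by a finite order. Seidman [15] constructed an operator for which convergence fails; the role of the roughness of the solution in his example is discussed in [1]. Necessary and sufficient conditions are known in terms of $\|\Pi\|$, $\|\Pi x\|$, or angles between subspaces [4, 6, 8]. They leave open what happens for a given severely ill-posed differential equation.

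Our model is the Cauchy problem

$$(\alpha(t)u_t)_t+\nabla\cdot(a(y)\nabla u)-V(y)u=0,\qquad u(0,\cdot)=b,\quad u_t(0,\cdot)=0, \tag{1.2}$$

where $x=u(1,\cdot)$ is sought. Here $y$ lies in a torus of any dimension $d$, $\alpha$ is piecewise constant, and $a$ and $V\ge0$ are smooth. Let the preconditioner be built from coefficients $a_0,V_0$. We prove the following.

- Unless $a(y)\xi\cdot\xi$ and $a_0(y)\xi\cdot\xi$ Poisson commute, there is a smooth $x$ for which $\|\Pi x\|$ grows faster than every power of the rank. For constant $a_0$ this covers every nonconstant $a$, however close to $a_0$ (Theorem 4.1, Corollary 4.3).
- In the worst case over the unit ball of any Sobolev space, the growth affects *every* element of $X$ whose residual is within a polynomial factor of the minimum. The result is therefore independent of the solver.
- If $a$ is a constant multiple of $a_0$, the discrepancy principle gives the optimal order of convergence, whatever $\alpha$, $V$ and $V_0$ are (Theorem 4.2).
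- Every sequence of quasi-uniform finite element spaces fails in the same way, along a subsequence, for an open dense set of scalar coefficients. For $d=1$ at most one coefficient, up to scaling, escapes (Theorem 5.5).

The mechanism is that the imaginary powers of a severely smoothing operator form a wave group. Stability turns out to forbid a wave from lying in $X$ during one time interval and in $X^\perp$ during another.

The failure resembles the Runge phenomenon for Gaussian radial basis functions [12] and the impossibility theorem for equispaced samples [13]. Our notion of stability is a polynomial version of $K$-closedness in interpolation theory [7, 11]. A link between projectors and invariance under imaginary powers is familiar from Takesaki's theorem [16]. Section 5 uses dimension counting in the spirit of Landau [9], and a condition on geodesics similar to that in [2].

Section 2 defines stability, and Section 3 derives the obstruction for general subspaces. It is applied to spectral truncation in Section 4 and to finite elements in Section 5. Section 6 gives two examples, one with the discontinuous coefficients used in [5].

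**1.1. Notation.** All spaces are complex, $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, and $\|\cdot\|_F$ is the Frobenius norm. The parameter $h$ runs through $1/2,1/3,\dots$, or an infinite subset, and is often suppressed. A family of numbers, vectors or operators is *moderate* if its norm is $O(h^{-N})$ for some $N$, and *negligible* if it is $O(h^N)$ for all $N$. We write $T\approx T'$ if $T-T'$ is negligible. The symbol $C_h\ge1$ denotes a moderate number and $C$ a constant; both may change from line to line.

## 2. Least squares solutions on the range of a preconditioner

Let

$$L=-\nabla\cdot(a\nabla)+V,\qquad p(y,\xi)=a(y)\xi\cdot\xi, \tag{2.1}$$

where $a$ is a smooth, real symmetric, positive definite matrix function on $\mathbb T$, and $V\ge0$ is smooth. We use the Sobolev norms $\|x\|_r=\|(I+L)^{r/2}x\|$, and call $x$ smooth if all of them are finite. Throughout, $A$ maps $L^2(\mathbb T)$ into a Hilbert space and satisfies

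$$c_1\|e^{-H}x\|\le\|Ax\|\le c_2\|e^{-H}x\|,\qquad H=\ell L^\beta, \tag{2.2}$$

with $c_1,c_2,\ell>0$ and $\beta\ge1/2$. In Sections 2 and 3, $L$ may be any nonnegative selfadjoint operator with compact resolvent whose eigenvalues grow at least like a positive power of their index.

**EXAMPLE 2.1.** For the backward heat equation, $A=e^{-\ell L}$ and $\beta=1$. For (1.2) with $\alpha>0$, we have $A=\varphi(L)^{-1}$, where $\varphi(\lambda)=w(1)$ and

$$(\alpha w')'=\lambda w,\qquad w(0)=1,\quad w'(0)=0.$$

Across a layer of thickness $t_j$, the vector $(w,\alpha w'/\sqrt\lambda)$ is multiplied by a matrix with diagonal entries $\cosh\theta_j$ and off-diagonal entries $\alpha_j^{\mp1/2}\sinh\theta_j$, where $\theta_j=t_j\sqrt{\lambda/\alpha_j}$. Hence $\prod\cosh\theta_j\le\varphi(\lambda)\le C\prod e^{\theta_j}$. This gives (2.2) with $\beta=1/2$ and $\ell=\int_0^1\alpha^{-1/2}$. ■

Let $X_h$ be finite-dimensional subspaces, with orthogonal projectors $P=P_h$. We always assume a weak inverse inequality: for some $r>0$,

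$$\|v\|_r\le C_h\|v\|,\qquad v\in X_h. \tag{2.3}$$

Let $\Pi_hx$ minimize $\|Av-Ax\|$ over $v\in X_h$, and let $\rho_h(x)$ be the minimum.

**DEFINITION 2.2.** *Put*

$$\kappa_h(N)=\sup_{\|x\|_N\le1}\ \min\{\|v\|:\ v\in X_h,\ \|Av-Ax\|\le h^{-N}\rho_h(x)\}.$$

*The family $X_h$ is* tame *on an infinite set $\mathcal H$ if, for some $N$, $\kappa_h(N)\le h^{-N}$ for all $h\in\mathcal H$. It is* wild *on $\mathcal H$ if, for every $N$, $\kappa_h(N)>h^{-N}$ for all small $h\in\mathcal H$. When $\mathcal H$ is not mentioned, it is the whole sequence.*

The numbers $\kappa_h(N)$ are nonincreasing in $N$ and at most $\|\Pi_h\|$. Hence a family is wild if it is tame on no infinite set, and a family that is not tame is wild on some infinite set.

Tameness asks very little. The data are exact, the solution is as smooth as we like, polynomial losses are allowed, and $v$ may depend on $x$ in any way. In the analysis in [5, (4.3), (5.9)], the noise level is identified with the norm of the part of $b$ outside the range of $AM^\dagger$, which here is $\rho_h(x)$. In that regime the minimum above includes, for small $h$, every iterate accepted by the discrepancy principle.

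**PROPOSITION 2.3.** *If $X_h$ is wild on $\mathcal H$, there is a smooth $x$ such that $h^N\|\Pi_hx\|\to\infty$ along $\mathcal H$ for every $N$.*

*Proof.* For small $h\in\mathcal H$, choose integers $N(h)\to\infty$ and finite combinations $x_h$ of eigenfunctions of $L$ with

$$\|x_h\|_{N(h)}\le1,\qquad \|\Pi_hx_h\|>h^{-N(h)}.$$

Let $\Lambda_h\ge1/h$ bound the eigenvalues that occur in $x_h$. The function $n(\lambda)=\min\{N(h):\Lambda_h\ge\lambda\}$ tends to infinity. Put $W=w(L)$ with $w(\lambda)=(1+\lambda)^{-n(\lambda)/2}$. Then $\|W^{-1}x_h\|\le1$, so $\|\Pi_hW\|>h^{-N(h)}$.

Let $x=\sum_kg_kW\phi_k$, where $(\phi_k)$ is an orthonormal eigenbasis and the $g_k$ are independent standard complex Gaussians. Almost surely $x$ is smooth. The component of $\Pi_hx$ along the leading left singular vector of $\Pi_hW$ is complex Gaussian with variance $\|\Pi_hW\|^2$. Thus $\|\Pi_hx\|\le h\|\Pi_hW\|$ has probability at most $h^2$. The Borel–Cantelli lemma completes the proof. □

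## 3. An obstruction to stability

We first replace the possibly nonlinear choice of $v$ in Definition 2.2 by a linear projector.

**LEMMA 3.1.** *If $X_h$ is tame on $\mathcal H$, there are projectors $R$ onto $X_h$, $h\in\mathcal H$, such that for all $x$*

$$\|Rx\|\le C_h\|x\|,\qquad\|e^{-H}Rx\|\le C_h\|e^{-H}x\|. \tag{3.1}$$

*Proof.* By (2.2), tameness is unaffected if $A$ is replaced by $e^{-H}$, so assume $A=e^{-H}$. By (2.3), at least half of the norm of any $v\in X_h$ belongs to eigenvalues of $L$ below a moderate bound. Hence there is a moderate integer $J$ with

$$\|Av\|\ge2^{-J}\|v\|,\qquad v\in X_h. \tag{3.2}$$

Let $F$ be the spectral projector of $H$ for $[0,J]$. For each fixed $N$ we have $\|Fx\|_N\le C_h\|x\|$, and also $\|A(x-Fx)\|\le2^{-J}\|x\|$. Applying tameness to $Fx$, we find for every $x$ a $v\in X_h$ with

$$\|x-v\|\le C_h\|x\|,\qquad\|A(x-v)\|\le C_h\big(\rho(x)+2^{-J}\|x\|\big). \tag{3.3}$$

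Write $\rho(x)=\|Dx\|$, where $D=|A(I-\Pi)|$. Then $0\le D\le I$, and the nullspace of $D$ is $X_h$. For $0\le j<J$, let $E_j$ be the spectral projector of $D$ for $(2^{-j-1},2^{-j}]$. Let $T_j$ be the projector onto $X_h$ that is orthogonal in the norm $(\|Ax\|^2+4^{-j}\|x\|^2)^{1/2}$. Let $E_J$ be the spectral projector for $(0,2^{-J}]$, and put $T_J=\Pi$. We claim that, uniformly in $j$,

$$\|(I-T_j)x\|\le C_h\|x\|,\qquad\|A(I-T_j)x\|\le C_h\rho(x)\qquad\text{if }x=E_jx. \tag{3.4}$$

For $j<J$, (3.3) bounds $x-v$ by $C_h2^{-j}\|x\|$ in the norm defining $T_j$. The same bound then holds for $x-T_jx$, and $2^{-j}\|x\|\le2\rho(x)$. For $j=J$ the second inequality is trivial. The first follows from (3.2) and (3.3), since

$$\|\Pi x-v\|\le2^J\|A\Pi(x-v)\|\le2^J\|A(x-v)\|\le C_h\|x\|.$$

Now $R=P+\sum_jT_jE_j$ is a projector onto $X_h$, and $I-R=\sum_j(I-T_j)E_j$. The number of terms is moderate and $\rho(E_jx)\le\rho(x)\le\|Ax\|$, so (3.4) gives (3.1). □

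Define

$$G=h^{2\beta-1}H=h^{-1}\ell(h^2L)^\beta,\qquad U(s)=e^{isG},\qquad F_\mu=\mathbf 1_{[0,\mu]}(h^2L).$$

For the Cauchy problem, $U(s)=e^{is\ell\sqrt L}$ is a wave group.

**LEMMA 3.2.** *Let $R$ satisfy (3.1).*

*i) For every finite rank spectral projector $F$ of $L$, the entire function*

$$R_F(\zeta)=Fe^{-\zeta G}Re^{\zeta G}F$$

*has norm at most $C_h$ in the strip $0\le\operatorname{Re}\zeta\le1$, with $C_h$ independent of $F$.*

*ii) For fixed $0<\lambda<\mu$, we have $F_\lambda R(I-F_\mu)\approx0$.*

*Proof.* The matrix function $Fe^{-wH}Re^{wH}F$ is bounded for $0\le\operatorname{Re}w\le1$. By (3.1) its norm is at most $C_h$ on both boundary lines. Apply the three lines theorem and set $w=h^{2\beta-1}\zeta$. For ii), the norm is at most $C_h\|F_\lambda e^H\|\,\|e^{-H}(I-F_\mu)\|$, which is exponentially small. □

We shall use the two-constants theorem [14, Section 4.3] in the following form. For each nondegenerate real interval $\mathcal I$ there is $\theta>0$ with this property: if $u$ is subharmonic in the plane, $u\le M$ in the strip, and $u\le M-M'$ on $i\mathcal I$ with $M'\ge0$, then

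$$u(1/2)\le M-\theta M'. \tag{3.5}$$

In particular, an entire function that is moderate in the strip and negligible on $i\mathcal I$ is negligible at $1/2$.

**THEOREM 3.3.** *Let $X_h$ be tame on $\mathcal H$. Let $f,g$ be moderate families of vectors, and let $\mathcal I,\mathcal I'$ be fixed nondegenerate intervals. Assume that, uniformly in $s$,*

$$(I-P)U(s)f\approx0\quad(s\in\mathcal I),\qquad PU(s)g\approx0\quad(s\in\mathcal I').$$

*Then $\langle f,g\rangle\approx0$ along $\mathcal H$.*

*Proof.* After negligible changes, $f$ and $g$ lie in the range of a finite rank spectral projector $F$. The function $\phi(\zeta)=\langle R_F(\zeta)f,g\rangle$ is moderate in the strip, and

$$\phi(is)=\langle RU(s)f,U(s)g\rangle.$$

Since $RP=P$, we have $\phi\approx\langle f,g\rangle$ on $i\mathcal I$. Since $PR=R$, we have $\phi\approx0$ on $i\mathcal I'$. By (3.5) both relations hold at $\zeta=1/2$. □

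## 4. Preconditioners based on a nearby problem

Let $L_0$ be a second operator of the form (2.1), with coefficients $a_0,V_0$ and symbol $p_0$. The truncated solver $M^\dagger=\varphi_0(L_0)\mathbf 1_{[0,1]}(h^2L_0)$, with any nonvanishing function $\varphi_0$, has the range

$$X_h=\operatorname{range}\ \mathbf 1_{[0,1]}(h^2L_0). \tag{4.1}$$

Its dimension is of order $h^{-d}$, and (2.3) holds.

**4.1. Localization in position and frequency.** We recall standard facts of semiclassical analysis [17, Chapters 4, 5, 11, 14, 15]. If $q(y,\xi)$ is smooth and bounded with all its derivatives, define

$$\operatorname{Op}(q)e^{ik\cdot y}=q(y,hk)e^{ik\cdot y},\qquad k\in\mathbb Z^d.$$

A *cutoff* is a function $q\in C_c^\infty(\mathbb T\times\mathbb R^d)$ with $0\le q\le1$. A moderate family $T$ of vectors or operators is *concentrated* in a compact set $K$ if $\operatorname{Op}(q)T\approx T$ for every cutoff equal to $1$ near $K$. Concentration in the empty set means $T\approx0$.

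**(S1)** $\operatorname{Op}(q)$ is bounded uniformly in $h$. If $T$ is concentrated in $K$, then $\operatorname{Op}(q)T$ and $\operatorname{Op}(q)^*T$ are concentrated in $K\cap\operatorname{supp}q$. For a cutoff $q$, the operators $\operatorname{Op}(q)$ and $\operatorname{Op}(q)^*$ are concentrated in $\operatorname{supp}q$ and have norm at most $1+o(1)$.

**(S2)** $F_\mu$ is concentrated in $\{p\le\mu\}$. If $T$ is concentrated in $K$, then $F_\mu T\approx T$ when $p<\mu$ on $K$, and $F_\mu T\approx0$ when $p>\mu$ on $K$. The same holds for $L_0$ and $p_0$.

**(S3)** Let $\Phi_s$ be the Hamiltonian flow of $-\ell p^\beta$ on $\{\xi\ne0\}$, and let $\mathcal I$ be a compact interval. If $T$ is concentrated in $K\subset\{\xi\neq0\}$, then $U(s)T$ is concentrated in $\bigcup_{s'\in\mathcal I}\Phi_{s'}(K)$, uniformly for $s\in\mathcal I$.

Property (S3) is Egorov's theorem; by (S2), the function $\ell\lambda^\beta$ in $G$ may first be replaced by a smooth, compactly supported one. The flow preserves $p$, and its trajectories project to the geodesics of the metric $a^{-1}$.

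**4.2. A necessary condition.** The Poisson bracket is $\{p,p_0\}=\partial_\xi p\cdot\partial_yp_0-\partial_yp\cdot\partial_\xi p_0$.

**THEOREM 4.1.** *Let $A$ satisfy (2.2). If $\{p,p_0\}$ does not vanish identically, then the family (4.1) is wild. In particular, there is a smooth $x$ such that $h^N\|\Pi_hx\|\to\infty$ for every $N$.*

*Proof.* By homogeneity, the bracket is nonzero at a point $(y_0,\xi_0)$ where $p_0=1$. Then $s\mapsto p_0(\Phi_s(y_0,\xi_0))$ has nonzero derivative at $0$. Hence there are a compact neighborhood $K\subset\{\xi\ne0\}$ of the point and nondegenerate compact intervals $\mathcal I,\mathcal I'$ such that

$$p_0<1\ \text{ on }\Phi_s(K)\quad(s\in\mathcal I),\qquad p_0>1\ \text{ on }\Phi_s(K)\quad(s\in\mathcal I').$$

Take a cutoff $q$ supported in $K$ with $q(y_0,\xi_0)=1$, and integer vectors $k$ with $hk\to\xi_0$. The norm of $f=\operatorname{Op}(q)e^{ik\cdot y}$ has a positive limit. By (S1)–(S3), the pair $f$, $g=f$ satisfies both relations in Theorem 3.3. Tameness on any infinite set would therefore give $\|f\|^2\approx0$ on that set, a contradiction. The last assertion is Proposition 2.3. □

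**4.3. A sufficient condition.** When the principal parts agree up to a constant, the potentials do not matter. The proof verifies Natterer's condition [10].

**THEOREM 4.2.** *Let $\beta\le1$, let $a=ca_0$ with a constant $c$, and let $X_h$ be given by (4.1).*

*i) We have $\sup_h\|\Pi_h\|<\infty$, and $\Pi_hx\to x$ for all $x$.*

*ii) Let $\beta=1/2$, $r>0$, $\|x\|_r\le1$, $\|b^\delta-Ax\|\le\delta$ and $\tau>1$. Let $m\ge2$ be the first integer for which some $v\in X_{1/m}$ satisfies $\|Av-b^\delta\|\le\tau\delta$. Then, for small $\delta$, every such $v$ satisfies $\|v-x\|\le C|\log\delta|^{-r}$.*

*Proof.* Put $\gamma=1+\|V-cV_0\|_\infty$, $\mu=c/h^2$ and $E=\ell\mu^\beta$. For $v\in X_h$ we have $\langle Lv,v\rangle\le(\mu+\gamma)\|v\|^2$. Since $\exp(-2\ell\lambda^\beta)$ is convex and decreasing, Jensen's inequality gives

$$\|v\|\le Ce^E\|Av\|,\qquad v\in X_h. \tag{4.2}$$

Let $F$ be the spectral projector of $L$ for $(-\infty,\mu-2\gamma]$. The perturbation $L-cL_0$ has norm at most $\gamma$, and the spectral sets belonging to $F$ and $I-P$ are separated by a gap $2\gamma$. The $\sin\Theta$ theorem [3] bounds $\|(I-P)F\|$ by the quotient, $1/2$. Thus $FPF\ge\frac34F$.

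Given $x$, put $v=PF(FPF)^{-1}Fx$, the inverse being taken on the range of $F$. Then $\|v\|\le\frac43\|x\|$ and $F(x-v)=0$, so $\|A(x-v)\|\le Ce^{-E}\|x\|$. Since $\|A(\Pi x-v)\|\le\|A(x-v)\|$, (4.2) yields $\|\Pi x\|\le C\|x\|$. Applying these estimates to $x-Px$ gives

$$\|x-\Pi x\|\le C\|x-Px\|,\qquad\rho(x)\le Ce^{-E}\|x-Px\|. \tag{4.3}$$

This proves i).

In ii) we have $E=\ell\sqrt c/h$ and $\|x-P_hx\|\le Ch^r$. By (4.2) and (4.3), any $v\in X_h$ with residual at most $\tau\delta$ satisfies

$$\|v-x\|\le C(h^r+e^E\delta). \tag{4.4}$$

Let $m_1=\lfloor|\log\delta|/(2\ell\sqrt c)\rfloor$. If $m\le m_1$, the spaces are nested and we use (4.4) with $h=1/m_1$, where $e^E\delta\le\delta^{1/2}$. If $m>m_1$, we use it with $h=1/m$. The test failed at $m-1$, so (4.3) gives $(\tau-1)\delta\le Ce^{-E}m^{-r}$, and the error is at most $Cm^{-r}$. □

No method has a better order than that in ii), as one sees from multiples of an eigenfunction with eigenvalue of order $\log^2\delta$. In the cases of main interest the two theorems leave no gap.

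**COROLLARY 4.3.** *Let $X_h$ be given by (4.1).*

*i) Let $a_0$ be constant, $V=V_0=0$, and $A$ as in Example 2.1. If $a$ is constant, then $\Pi_hx\to x$ for all $x$. Otherwise $X_h$ is wild.*

*ii) Let $\beta\le1$. Assume that $a$ is a scalar function times $a_0$, or that the Hamiltonian flow of $p_0$ has a dense orbit in $\{p_0=1\}$. If $a$ is a constant multiple of $a_0$, then $\Pi_hx\to x$ for all $x$. Otherwise $X_h$ is wild.*

*Proof.* In i), a constant $a$ makes $X_h$ invariant under $A=A^*$, so $\Pi=P$. If $X_h$ is not wild, then $\{p,p_0\}=0$, so $p(\cdot,\xi)$ is constant on the lines $y+sa_0\xi$. These lines are dense in $\mathbb T$ for a dense set of $\xi$. Hence $a$ is constant.

In ii), convergence follows from Theorem 4.2. If $X_h$ is not wild, then $p/p_0$ is invariant under the flow of $p_0$. Under either assumption it is constant. □

## 5. Preconditioners with a finite element range

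A coarse grid solver is also a singular preconditioner. Theorem 3.3 does not apply to it directly, because wave packets do not lie in a finite element space up to negligible errors. We shall count dimensions instead.

We say that $X_h$ is of *finite element type* if, in addition to (2.3),

$$\dim X_h=O(h^{-d}),\qquad\|x-Px\|\le Ch\|x\|_1,\qquad\operatorname{rank}\big((I-P)\chi_OP\big)=o(h^{-d}) \tag{5.1}$$

for every cube $O\subset\mathbb T$. Here $\chi_O$ is multiplication by the indicator function of $O$. Continuous or discontinuous finite elements and splines of fixed degree on quasi-uniform meshes are of this type. The last condition holds because $(I-P)\chi_O$ annihilates every local basis function whose support does not meet $\partial O$.

**5.1. Numerical rank.** Fix a free ultrafilter $\mathcal U$ on the set of values of $h$; its only purpose is to make limits exist. For a moderate family $T$ of finite rank operators, let $\Sigma_N(T)$ be the orthogonal projector onto the left singular vectors with singular values above $h^N$. Note that $\Sigma_N(T)=TZ$ with $\|Z\|\le h^{-N}$. Define

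$$\operatorname{rk}T=\sup_N\ \lim_{\mathcal U}\ (2\pi h)^d\operatorname{rank}\Sigma_N(T).$$

By the usual singular value inequalities, $\operatorname{rk}$ is subadditive, is unchanged by adjoints and negligible perturbations, and does not increase under multiplication by moderate operators. We write $T\sim T'$ if $\operatorname{rk}(T-T')=0$.

**LEMMA 5.1.** *i) If $T$ is concentrated in $K$, then $\operatorname{rk}T\le\operatorname{vol}K$. If a cutoff $q$ equals $1$ on $K$, then $\operatorname{rk}\operatorname{Op}(q)\ge\operatorname{vol}K$.*

*ii) If $\operatorname{rk}T<\infty$ and $\varepsilon>0$, there is a moderate $Z$ with*

$$\operatorname{rk}(T-TPZ)\le\operatorname{rk}T-\operatorname{rk}(TP)+\varepsilon.$$

*iii) Let $T(\zeta)$ be entire and uniformly moderate in the strip. Suppose that $T(is)\approx Z_sT_0Z_s'$ with moderate $Z_s,Z_s'$, uniformly on a nondegenerate interval $\mathcal I$. Then $\operatorname{rk}T(1/2)\le\operatorname{rk}T_0$.*

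*Proof.* i) For a cutoff $q$,

$$(2\pi h)^d\|\operatorname{Op}(q)\|_F^2=h^d\sum_k\int q(y,hk)^2\,dy\ \longrightarrow\ \iint q^2.$$

Since $\operatorname{Op}(q)$ has rank $O(h^{-d})$ and norm at most $1+o(1)$, we get $\operatorname{rk}\operatorname{Op}(q)\ge\iint q^2$. If $T$ is concentrated in $K$ and $q=1$ near $K$, then $\operatorname{Op}(q)\Sigma_N(T)\approx\Sigma_N(T)$. Hence $\operatorname{rank}\Sigma_N(T)\le(1+o(1))\|\operatorname{Op}(q)\|_F^2$. Now shrink the support of $q$ to $K$.

ii) Choose $N$ so that $\Sigma=\Sigma_N(TP)=TPZ_1$ satisfies $\operatorname{rk}\Sigma\ge\operatorname{rk}(TP)-\varepsilon$. With $Z=Z_1T$ we have $T-TPZ=(I-\Sigma)T$. For every $N'$, the projector $\Sigma'=\Sigma_{N'}(T-TPZ)$ is orthogonal to $\Sigma$. Moreover, $\Sigma+\Sigma'$ equals $T$ times a moderate operator. Thus $\operatorname{rk}\Sigma+\operatorname{rk}\Sigma'\le\operatorname{rk}T$, and we take the supremum over $N'$.

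iii) Let $\gamma=\operatorname{rk}T_0<\infty$ and $\varepsilon>0$, and put

$$j=\lceil(\gamma+\varepsilon)(2\pi h)^{-d}\rceil,\qquad k=\lceil(\gamma+2\varepsilon)(2\pi h)^{-d}\rceil.$$

For each $N$, and all $h$ in a set belonging to $\mathcal U$, we have $\sigma_{j+1}(T(is))\le h^N$ on $\mathcal I$. The function $\log(\sigma_1\cdots\sigma_k)(T(\zeta))$ is subharmonic, being the logarithm of the norm of the $k$th exterior power of $T(\zeta)$. By (3.5),

$$\sigma_k(T(1/2))\le C_h\,h^{\theta N(k-j)/k},$$

where $C_h$ is the bound in the strip. Since $(k-j)/k$ has a positive limit and $N$ is arbitrary, $\operatorname{rk}T(1/2)\le\gamma+2\varepsilon$. □

**5.2. Propagation of resolution.** The next definition gives a local Nyquist frequency for an arbitrary mesh.

**DEFINITION 5.2.** *The family $X_h$* resolves *an open set $\Omega\subset\mathbb T\times\mathbb R^d$ if $\operatorname{rk}(\operatorname{Op}(q)P)\ge\operatorname{vol}K$ whenever $K\subset\Omega$ is compact and $q$ is a cutoff equal to $1$ near $K$. The* local resolution *at $y_0$ is*

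$$e(y_0)=\sup\{\mu:\ X_h\text{ resolves }\{y\in O,\ p<\mu\}\text{ for some open }O\ni y_0\}.$$

It is enough to test cutoffs supported in $\Omega$, because $\operatorname{Op}(q')\approx\operatorname{Op}(q')\operatorname{Op}(q)$ when $q=1$ near $\operatorname{supp}q'$. The function $e$ is lower semicontinuous and depends only on $X_h$, $\mathcal U$ and $a$. Replacing $a$ by $ca$, with a smooth positive function $c$, replaces $e$ by $ce$.

**LEMMA 5.3.** *Let $X_h$ be of finite element type, and let $R$ be a projector onto $X_h$ satisfying (3.1). Suppose that $X_h$ resolves $\Omega=\{y\in O,\ p<\mu\}$, where $O$ is an open cube. Then*

$$F_\lambda(I-R)\operatorname{Op}(q)\sim0$$

*for $0<\lambda<\mu$ and every cutoff $q$ supported in $\Omega$.*

*Proof.* Write $Q=\operatorname{Op}(q)$ and $\chi=\chi_O$. Given $\varepsilon>0$, choose a compact $K\subset\Omega$ with $\operatorname{vol}(\overline\Omega\setminus K)<\varepsilon$. Let $Q_1=\operatorname{Op}(q_1)$, where $q_1$ is a cutoff supported in $\Omega$ and equal to $1$ near $K$. Then $\operatorname{rk}Q_1\le\operatorname{vol}\Omega$ and $\operatorname{rk}(Q_1P)\ge\operatorname{vol}K$. Lemma 5.1 ii) gives a moderate $Z$ with

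$$\operatorname{rk}\big(Q_1(I-PZ)\big)\le2\varepsilon. \tag{5.2}$$

Write $\chi=\chi_1+\chi_2(\chi-\chi_1)$, with smooth real functions $\chi_1$ supported in $O$ and $\chi_2$ supported in a thin neighborhood of $\partial O$. By (S1) and (S2), $(I-Q_1)^*\chi_1F_\mu$ is concentrated in a compact subset of $\overline\Omega\setminus K$. If the neighborhood is thin enough, $\chi_2F_\mu$ is concentrated in a set of volume less than $\varepsilon$. Therefore

$$\operatorname{rk}\big(F_\mu\chi(I-Q_1)\big)\le2\varepsilon. \tag{5.3}$$

The operator $W=P\chi PZQ$ has its range in $X_h$, so $(I-R)W=0$. Since $\chi Q\approx Q$ and $P\chi P\sim\chi P$, we have $Q-W\sim\chi(I-PZ)Q$. Using Lemma 3.2 ii) to insert $F_\mu$, we obtain

$$F_\lambda(I-R)Q=F_\lambda(I-R)(Q-W)\sim F_\lambda(I-R)\,F_\mu\chi(I-PZ)\,Q.$$

By (5.2) and (5.3), the right-hand side has numerical rank at most $4\varepsilon$. □

**THEOREM 5.4.** *Let $X_h$ be of finite element type and tame on a set belonging to $\mathcal U$. Let $\lambda>0$, and let $O'\subset\mathbb T$ be open. Suppose that for almost every $(y,\xi)$ with $y\in O'$, the geodesic determined by $(y,\xi)$ meets $\{e>\lambda\}$. Then $X_h$ resolves $\Omega'=\{y\in O',\ p<\lambda\}$. In particular, $e\ge\lambda$ on $O'$.*

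*Proof.* Take $R$ from Lemma 3.1 and put $F=F_\lambda$. We first show that

$$\operatorname{Op}(q)\sim R_F(1/2)\operatorname{Op}(q) \tag{5.4}$$

for every cutoff $q$ supported in $\Omega'$.

Let $\Gamma$ be the set of points of $\Omega'$ with $\xi\ne0$ whose geodesic meets $\{e>\lambda\}$. It is open and has full measure in $\Omega'$. The flow carries any given point of $\Gamma$, at some time $s_0$, into a resolved set $\Omega$ as in Lemma 5.3, with $\mu>\lambda$. Let $q$ be supported close to that point. By (S3) there is a cutoff $q_0$ supported in $\Omega$ such that, for $s$ near $s_0$,

$$(F-R_F(is))\operatorname{Op}(q)\approx U(s)^*\,\big[F(I-R)\operatorname{Op}(q_0)\big]\,U(s)\operatorname{Op}(q).$$

The bracket has numerical rank zero by Lemma 5.3. Since $F\operatorname{Op}(q)\approx\operatorname{Op}(q)$, Lemmas 3.2 i) and 5.1 iii) give (5.4) for this $q$. A partition of unity extends it to cutoffs supported in $\Gamma$. A general $q$ is the sum of such a cutoff and one whose support has arbitrarily small volume. Hence (5.4) follows from Lemma 5.1 i).

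Now let $K\subset\Omega'$ be compact, and let $q$ be a cutoff supported in $\Omega'$ and equal to $1$ near $K$. At the cost of an arbitrarily small volume we may assume $\xi\neq0$ on $K$. Choose a cutoff $q'$ equal to $1$ on $K$, such that $\xi\ne0$ and $q=1$ near $\operatorname{supp}q'$. For small $|s|$, (S1)–(S3) and $R=PR$ give

$$\operatorname{Op}(q')R_F(is)\approx\operatorname{Op}(q')U(s)^*\,\big[\operatorname{Op}(q)P\big]\,RU(s)F.$$

By (5.4), $\operatorname{Op}(q')\sim\operatorname{Op}(q')R_F(1/2)\operatorname{Op}(q)$. Parts i) and iii) of Lemma 5.1 now yield

$$\operatorname{vol}K\le\operatorname{rk}\operatorname{Op}(q')\le\operatorname{rk}\big(\operatorname{Op}(q')R_F(1/2)\big)\le\operatorname{rk}\big(\operatorname{Op}(q)P\big).\qquad\square$$

Call an open ball $B\subset\mathbb T$ *nontrapping* if every geodesic starting in $\overline B$ leaves $\overline B$. All sufficiently small balls are nontrapping. For a tame family, Theorem 5.4 with $O'=B$ gives the minimum principle

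$$\min_{\overline B}e=\min_{\partial B}e\qquad\text{for every nontrapping ball }B. \tag{5.5}$$

**5.3. Divergence for generic coefficients.** A small change of the coefficient destroys (5.5).

**THEOREM 5.5.** *Let $X_h$ be any family of finite element type.*

*i) For each $a$ there is a set of smooth positive functions $c$, open and dense in the $C^\infty$ topology, such that $X_h$ is not tame for any operator satisfying (2.2) with the coefficient $ca$.*

*ii) If $d=1$, then $X_h$ is tame for at most one coefficient $a$, up to a constant factor.*

*Whenever $X_h$ is not tame, there is a smooth $x$ for which $\|\Pi_hx\|$ grows faster than every power of $1/h$ along a subsequence.*

*Proof.* We first check that $\min e>0$. For small $\mu$ and $h$, (5.1) gives $\|(I-P)F_\mu\|\le1/2$. As in the proof of Theorem 4.2, $F_\mu=F_\mu PZ$ with a bounded $Z$. If $q$ is supported in $\{p<\mu\}$, it follows that $\operatorname{Op}(q)\approx\operatorname{Op}(q)PZ$. By Lemma 5.1 i), the set $\{p<\mu\}$ is resolved.

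Next, a tame family cannot have $e\equiv\infty$. Indeed, Theorem 5.4 with $O'=\mathbb T$ would give $\operatorname{rk}P\ge\operatorname{vol}\{p<\lambda\}$ for all $\lambda$, contrary to (5.1). We may thus assume $0<\min e<\infty$.

For i), consider the set of $c$ for which there is a ball $B$, nontrapping for the coefficient $ca$, with

$$\min_{\overline B}ce<\min_{\partial B}ce.$$

By (5.5), $X_h$ is not tame for such $c$. The set is open: the strict inequality survives small changes of $c$, and so does nontrapping, by compactness and continuous dependence of the flow.

To see that the set is dense, take any $c$. Let $y_0$ minimize $ce$ on $\mathbb T$, and let $B$ be a small ball around $y_0$. Choose $\psi\in C_c^\infty(B)$ with $\psi(y_0)=1$. Then $c(1-\varepsilon\psi)$ belongs to the set for all small $\varepsilon>0$.

For ii), every geodesic covers the circle. By Theorem 5.4, tameness forces $e$ to be a finite positive constant. Both $e$ and $ce$ can be such constants only if $c$ is constant.

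The last assertion follows from Proposition 2.3. □

## 6. Examples

**6.1. A discontinuous coefficient.** Consider the steady state version of the problem in [5, Section 6.4]. It has the form (1.2) with $V=0$, $0<y<1$, Dirichlet conditions, and

$$a=c_-^2=0.75\quad(y<1/2),\qquad a=c_+^2=1.25\quad(y>1/2).$$

The preconditioner is a truncated sine series, so $X_h=\operatorname{span}\{\sin k\pi y:1\le k\le1/h\}$. Sections 2 and 3 apply, with smoothness measured by $L$. We show that $X_h$ is wild.

Choose $\omega$ with $\omega/c_+<\pi<\omega/c_-$. Let $\varepsilon=1/20$ and $\psi(s)=\psi_0(s)e^{i\omega s/h}$, where $0\ne\psi_0\in C_c^\infty(-\varepsilon,\varepsilon)$. With $z=y-1/2$ and $\varrho=(c_+-c_-)/(c_++c_-)$, the function

$$w(s,y)=\begin{cases}\psi(s+z/c_+)+\varrho\,\psi(s-z/c_+),&z>0,\\ (1+\varrho)\,\psi(s+z/c_-),&z<0,\end{cases}$$

solves $w_{ss}+Lw=0$ for $|s|\le3\varepsilon$, since $w$ and $aw_y$ are continuous at the interface.

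Write $w(s)=e^{is\sqrt L}f+e^{-is\sqrt L}f_-$. All $s$-derivatives of $\tilde w=e^{-i\omega s/h}w$ are bounded in $L^2$ uniformly in $h$, and

$$-2i\sqrt L\,e^{-is(\sqrt L+\omega/h)}f_-=\tilde w_s+i(\omega/h-\sqrt L)\tilde w.$$

Differentiate $N$ times and apply $(\sqrt L+\omega/h)^{-N}$. Since $L$ is positive definite, this gives $\|f_-\|=O(h^{N-1})$. Hence $w(s)\approx e^{is\sqrt L}f$.

For $2\varepsilon\le s\le3\varepsilon$, the transmitted wave $w_T$, which is the part of $w$ in $z<0$, is a solution by itself. The same argument gives $w_T(s)\approx e^{is\sqrt L}g$ there.

For $-3\varepsilon\le s\le-2\varepsilon$, only the incident wave is present. Its frequency $\omega/(c_+h)$ is below $\pi/h$, so integration by parts shows that $(I-P)w(s)\approx0$. The transmitted wave has frequency above $\pi/h$, so $Pw_T(s)\approx0$ for $2\varepsilon\le s\le3\varepsilon$. However,

$$\langle f,g\rangle\approx\langle w(3\varepsilon),w_T(3\varepsilon)\rangle=\|w_T(3\varepsilon)\|^2,$$

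which is a positive constant. By Theorem 3.3, with $s$ rescaled by $\ell$, the family is wild.

**6.2. Uniform grids.** Let $X_h$ be of finite element type and invariant under translations by $2\pi h\mathbb Z^d$. Every translation of $\mathbb T$ is a limit of grid translations, and the cutoffs in Definition 5.2 equal $1$ on a neighborhood of $K$. Hence translates of resolved sets are resolved. For a scalar coefficient $a$ it follows that $e/a$ is constant.

By (5.5), tameness is impossible if $a$ has a strict local minimum. For $d=1$, Theorem 5.4 excludes it for every nonconstant $a$. These conclusions hold for every choice of $\mathcal U$, so in both cases the family is wild along the whole sequence.

## 7. Conclusions

For the severely ill-posed problems considered here, closeness of the coefficients does not make a singular preconditioner regularizing. A truncated solver must have a lateral principal symbol that Poisson commutes with the true one. For scalar coefficients this means that the two agree up to a constant factor. For the Cauchy problem that is also sufficient, and neither the depth coefficient nor the potential has to be matched. A fixed sequence of quasi-uniform finite element spaces fails for generic scalar coefficients.

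The results are asymptotic in the rank, and do not conflict with the good experiments at small rank in [5]. They also do not exclude methods that add a penalty, or that stop far above the minimal residual. In such methods, however, it is the penalty or the stopping rule that regularizes. Non-selfadjoint lateral operators, and lateral coefficients that vary with depth, are not covered.

## REFERENCES

[1] A. Aspri, Y. Korolev, and O. Scherzer. Data driven regularization by projection. *Inverse Problems*, 36:125009, 2020.

[2] C. Bardos, G. Lebeau, and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.*, 30:1024–1065, 1992.

[3] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7:1–46, 1970.

[4] S. Du and N. Du. On the two mutually independent factors that determine the convergence of least-squares projection method. arXiv:1406.0578, 2014.

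[5] L. Eldén and V. Simoncini. Solving ill-posed linear systems with GMRES and a singular preconditioner. *SIAM J. Matrix Anal. Appl.*, 33:1369–1394, 2012.

[6] C. W. Groetsch and A. Neubauer. Convergence of a general projection method for an operator equation of the first kind. *Houston J. Math.*, 14:201–208, 1988.

[7] S. Janson. Interpolation of subcouples and quotient couples. *Ark. Mat.*, 31:307–338, 1993.

[8] S. Kindermann. Projection methods for ill-posed problems revisited. *Comput. Methods Appl. Math.*, 16:257–276, 2016.

[9] H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117:37–52, 1967.

[10] F. Natterer. Regularisierung schlecht gestellter Probleme durch Projektionsverfahren. *Numer. Math.*, 28:329–341, 1977.

[11] G. Pisier. Interpolation between $H^p$ spaces and non-commutative generalizations. I. *Pacific J. Math.*, 155:341–368, 1992.

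[12] R. B. Platte and T. A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.*, 43:750–766, 2005.

[13] R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review*, 53:308–318, 2011.

[14] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[15] T. I. Seidman. Nonconvergence results for the application of least-squares estimation to ill-posed problems. *J. Optim. Theory Appl.*, 30:535–547, 1980.

[16] M. Takesaki. Conditional expectations in von Neumann algebras. *J. Funct. Anal.*, 9:306–321, 1972.

[17] M. Zworski. *Semiclassical Analysis*. American Mathematical Society, Providence, 2012.
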